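\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\pin}{\mathrm{pin}}
\newcommand{\id}{\mathrm{id}}

\title{Reasoning Shortcuts as Cycles:\\ A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning shortcut is an unintended concept mapping that obeys all the constraints of a neurosymbolic learning problem.
Takemura, Inoue and Nishino proved that the absence of shortcuts is coNP-complete to decide, that their number is \#P-complete to compute, and that a smallest repair is NP-hard to find.
We derive all three statements from one construction.
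Given a CNF formula, we permute its literals, let each literal either stay in place or move to the next variable, and ask for a fixed point in every clause.
The identity is then valid automatically, and the other valid permutations correspond exactly to the models of the formula.
No switch variable, auxiliary atom or guarded clause is needed, and the proof covers both bijective and unrestricted mappings.
\end{abstract}

\section{Introduction}

A neurosymbolic model is trained to obey logical constraints, and it may succeed while attaching the wrong meaning to its concepts.
Such unintended solutions are called \emph{reasoning shortcuts} \citep{marconato}.
\citet{takemura} treat them as the extra solutions of a constraint satisfaction problem in which one solution, the intended mapping, is given.
Our subject is their complexity classification of verification, counting and repair (their Theorems 4--6).

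A reduction from satisfiability to this setting meets two obstacles.
Solutions must be \emph{bijections}, and the intended mapping must be valid \emph{even when the formula is unsatisfiable}.
The existing proof handles these separately.
It encodes truth values as swaps, and it adds a mechanism that switches the clauses off at the intended mapping.

We let the first obstacle remove the second.
Take permutations of the literals, and call a literal true when it is fixed.
The identity makes every literal true, so it satisfies every clause without being exempted.
Any other permutation contains a nontrivial cycle.
If literals can move only from one variable to the next, this cycle visits every variable, and it can serve as the list of false literals of an assignment.
This gives the whole classification:
\begin{itemize}
  \item \emph{Verification}: there is no shortcut exactly when the formula is unsatisfiable (Theorem~\ref{thm:conp}).
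  \item \emph{Counting}: there are as many shortcuts as models (Theorem~\ref{thm:count}).
  \item \emph{Repair}: pinning a literal amounts to adding it as a unit clause (Theorem~\ref{thm:repair}).
\end{itemize}

\begin{example}[Motivating Example: Three Variables]
The formula
\[
(x_1\vee x_2)\wedge(\neg x_1\vee x_3)\wedge(\neg x_2\vee\neg x_3)
\]
has two models. Our constraints admit three permutations of its six literals:
\begin{itemize}
  \item the identity, which is the intended mapping;
  \item the cycle $(\neg x_1,\,x_2,\,\neg x_3)$, which fixes the model $\{x_1,\neg x_2,x_3\}$;
  \item the cycle $(x_1,\,\neg x_2,\,x_3)$, which fixes the model $\{\neg x_1,x_2,\neg x_3\}$.
\end{itemize}
No model contains both $x_1$ and $x_2$, so pinning these two literals removes both shortcuts.
\end{example}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the definitions.
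Section~\ref{sec:framework} gives the construction and proves it correct.
Section~\ref{sec:complexity} deduces the classification and two refinements, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

\subsection{Complexity of Reasoning Shortcuts}

The problem definitions and the classification are due to \citet{takemura}.
For verification and counting, they replace a formula $\psi$ by $\psi\wedge\neg y$ with a fresh variable $y$, and represent each variable by two outputs confined to two truth-value concepts.
They then define an atom that detects any departure from the intended mapping, and one further atom per clause.
Each clause is enforced only when the detector fires.
For repair, they build an unrelated instance from Set Cover, in which mappings need not be bijective.
We know of no other proof of the classification.
The follow-up by \citet{xu} studies the complexity of detecting value symmetries.

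\subsection{Second Solutions and Literal Encodings}

Asking for a shortcut is an \emph{another solution problem} in the sense of \citet{yato}.
The classical way to give a formula one known model is to pass to
\[
(y\wedge x_1\wedge\dots\wedge x_m)\vee(\neg y\wedge\psi),
\]
as in the coNP-hardness proof for unique satisfiability \citep{blass}.
To use this here, one must still encode assignments as bijections, which gives essentially the proof just described.
Our proof omits the planting step, because the encoding already supplies the extra solution.

Its ingredients are familiar.
Layered graphs whose paths choose literals are used to prove hardness of finding paths that avoid forbidden pairs \citep{gabow}; in particular, \citet[Theorem~1]{kovac} uses one layer $\{x_i,\neg x_i\}$ per variable.
That two perfect matchings differ along alternating cycles is a basic fact of matching theory \citep{lovasz}.
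The valuation that makes every literal true is the trivial model of the logic of paradox \citep{priest}.
Our contribution is to close the layers into a ring, so that this valuation is the only solution besides the ordinary models.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \citet{takemura}. Their problems also carry a dataset, which plays no part in the classification and which we take to be empty.

\begin{definition}[Learning Problem and Shortcut]
A \emph{neurosymbolic learning (NSL) problem} consists of finite sets $N$ of neural outputs and $S$ of concepts with $|N|=|S|$, a finite set $C$ of constraints on mappings $\phi:N\to S$, and an intended bijection $\phi^*$ satisfying $C$.
A mapping is \emph{valid} if it satisfies $C$, and a \emph{shortcut} if it is valid and differs from $\phi^*$.
We write $SM^{\mathrm{all}}(C)$ for the number of shortcuts and $SM^{\mathrm{bij}}(C)$ for the number of bijective shortcuts.
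\end{definition}

Every statement below about $SM$ holds for both $SM^{\mathrm{all}}$ and $SM^{\mathrm{bij}}$.

\begin{definition}[Pinning and Repair]
For $P\subseteq N$, the \emph{pinning constraint} $\pin(P)$ requires $\phi(n)=\phi^*(n)$ for all $n\in P$.
Given a library $\mathcal L$ of pinning constraints, a \emph{repair} is a subset $R\subseteq\mathcal L$ with $SM(C\cup R)=0$.
\end{definition}

\emph{Standing assumption.}
As in the original proofs, $N$ and $S$ are listed explicitly, and a constraint can be evaluated on a given mapping in polynomial time.

\emph{Notation for formulas.}
A clause is a set of literals.
An \emph{assignment} is a set containing exactly one literal of each variable, namely the true one.
It is a \emph{model} of a CNF formula if it meets every clause.
We consider formulas with at least three variables and no empty clause.
This loses nothing: we can pad with new variables forced by unit clauses, and replace an empty clause by $\{x_1\}$ and $\{\neg x_1\}$, without changing the number of models.

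The classification uses the same three facts as the original proof.
CNF satisfiability is NP-complete \citep{cook}, counting the models of a CNF formula is \#P-complete \citep{valiant}, and Set Cover is NP-complete \citep{karp}.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Permuting the Literals}

\begin{definition}[Cycle Instance]\label{def:cycle}
Let $\psi$ be a CNF formula over $x_1,\dots,x_m$.
Put $L_i=\{x_i,\neg x_i\}$ and $L_{m+1}=L_1$.
Let $N=S$ be the set of all $2m$ literals, and let $\phi^*=\id$.
The constraint set $C_\psi$ requires that $\phi$ be a bijection and that
\begin{itemize}
  \item[(A)] $\phi(\ell)\in\{\ell\}\cup L_{i+1}$ for every $i$ and every $\ell\in L_i$;
  \item[(B)] $\phi$ have a fixed point in every clause of $\psi$ and in every $L_i$.
\end{itemize}
\end{definition}

The instance is computable in polynomial time.
Since bijectivity is one of its constraints, $SM^{\mathrm{all}}$ and $SM^{\mathrm{bij}}$ agree on $C_\psi$ and on every extension of it.

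\begin{remark}[Constraint Language]
Each constraint in (A) and (B) is a disjunction of equations $\phi(n)=s$.
In the answer set encoding of \citet{takemura}, it is therefore a single integrity constraint with no auxiliary atom.
For example, a clause with literals $a$ and $b$ becomes
\begin{center}
\texttt{:- not maps\_to(a,a), not maps\_to(b,b).}
\end{center}
\end{remark}

\subsection{Shortcuts are Models}

Write $\Fix(\phi)$ for the set of fixed points of $\phi$.

\begin{proposition}[Shortcut--Model Correspondence]\label{prop:main}
The identity satisfies $C_\psi$, and $\phi\mapsto\Fix(\phi)$ is a bijection from the shortcuts of $C_\psi$ to the models of $\psi$.
\end{proposition}

\begin{proof}
The identity fixes every literal, so it is valid.

A shortcut $\phi$ is a permutation other than the identity, so it has a nontrivial cycle.
By (A), each step of this cycle leads from some $L_i$ to $L_{i+1}$, so the cycle meets every $L_i$.
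By (B), $\phi$ moves at most one literal of each $L_i$.
Hence $\phi$ is a single cycle
\begin{equation}\label{eq:cycle}
(\ell_1,\ell_2,\dots,\ell_m),\qquad \ell_i\in L_i .
\end{equation}
The map $\Fix$ sends this cycle to $\{\neg\ell_1,\dots,\neg\ell_m\}$, so it is a bijection from the cycles of the form \eqref{eq:cycle} to the assignments.
Every such cycle differs from the identity, satisfies (A), and fixes a literal in each $L_i$.
It is therefore a shortcut exactly when its fixed points meet every clause, that is, when they form a model.
\end{proof}

\section{Complexity Results}\label{sec:complexity}

\subsection{The Classification}

\begin{theorem}[Verification is coNP-complete]\label{thm:conp}
It is coNP-complete to decide whether an NSL problem has $SM(C)=0$.
\end{theorem}

\begin{proof}
\emph{Membership:} a shortcut, written as its table of values, can be checked in polynomial time.
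\emph{Hardness:} by Proposition~\ref{prop:main}, $SM(C_\psi)=0$ if and only if $\psi$ is unsatisfiable.
\end{proof}

\begin{theorem}[Counting is \#P-complete]\label{thm:count}
It is \#P-complete to compute $SM(C)$ for an NSL problem.
\end{theorem}

\begin{proof}
\emph{Membership:} $SM(C)$ counts the tables that pass the same check.
\emph{Hardness:} by Proposition~\ref{prop:main}, $SM(C_\psi)$ equals the number of models of $\psi$.
\end{proof}

\begin{theorem}[Minimal Repair is NP-hard]\label{thm:repair}
It is NP-hard to find a smallest repair of an NSL problem from a given library.
Deciding whether there is a repair of size at most a given budget $b$ is NP-hard under many-one reductions.
\end{theorem}

The first sentence is the statement of \citet{takemura}, and the second is the form established in their appendix.

\begin{proof}
Since $\phi^*=\id$, the constraint $\pin(P)$ says that $P\subseteq\Fix(\phi)$.
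By Proposition~\ref{prop:main},
\begin{equation}\label{eq:repair}
R\text{ repairs }C_\psi
\iff
\text{no model of $\psi$ contains all literals pinned by }R .
\end{equation}

\emph{Finding a smallest repair:}
Take $\mathcal L=\{\pin(\{x_1\}),\pin(\{\neg x_1\})\}$.
By \eqref{eq:repair}, the whole library is a repair, and a smallest repair is nonempty exactly when $\psi$ is satisfiable.

\emph{Meeting a budget:}
Set Cover asks whether at most $b$ of the given sets $U_1,\dots,U_p\subseteq\{1,\dots,m\}$ cover $\{1,\dots,m\}$, where we may assume $m\ge3$.
Let $\psi$ be the single clause $\neg x_1\vee\dots\vee\neg x_m$, and let the $j$-th library constraint pin $\{x_i:i\in U_j\}$.
A set of positive literals extends to a model of $\psi$ exactly when it omits some $x_i$.
By \eqref{eq:repair}, the repairs are precisely the covers.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
For Theorems~\ref{thm:conp} and~\ref{thm:count}, the cycle encoding replaces the swap encoding, and the fresh variable, the detector, the clause atoms and the guards all disappear.
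The first sentence of Theorem~\ref{thm:repair} then needs neither a second construction nor a second hard problem.
For the budget version, turning sets into pinning constraints is the idea of \citet{takemura}.
Our argument for that version is about as long as theirs, but it reuses the same construction and also covers bijective mappings.
\end{remark}

\subsection{Two Refinements}

The classification is now proved. We record two further consequences of the construction.

\citet{takemura} call $C$ \emph{discriminative} if $\tau\circ\phi$ is invalid for every valid bijection $\phi$ and every transposition $\tau$ of $S$.
An \emph{automorphism} is a permutation $\sigma$ of $S$ such that $\sigma\circ\phi$ is valid for every valid bijection $\phi$.
A shortcut-free problem is discriminative and has only the trivial automorphism, because $\sigma\circ\phi^*\neq\phi^*$ whenever $\sigma\neq\id$.
Assuming these two necessary conditions does not lower the complexity.

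\begin{proposition}[Hardness without Symmetry]
Every $C_\psi$ is discriminative and has only the trivial automorphism.
The hardness statements of Theorems~\ref{thm:conp}--\ref{thm:repair} therefore hold for problems with both properties.
\end{proposition}

\begin{proof}
Every valid mapping is the identity or an $m$-cycle \eqref{eq:cycle}, and $m\ge3$.

\emph{Discrimination:}
Suppose that $\phi$ and $\tau\circ\phi$ are valid.
They have opposite signs, so they are not both $m$-cycles.
Hence one is the identity and the other is $\tau$.
But $\tau$ is neither the identity nor an $m$-cycle.

\emph{Automorphisms:}
If $\sigma$ is an automorphism, then $\sigma=\sigma\circ\id$ and $\sigma^2$ are valid.
If $\sigma\neq\id$, it has the form \eqref{eq:cycle}, and $\sigma^2(\ell_1)=\ell_3$ violates (A).
\end{proof}

An \emph{implicant} of a formula $\delta$ is a set of literals whose conjunction entails $\delta$.
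\citet{umans} proved that the following problem, Shortest Implicant Core, is $\Sigma_2^p$-complete: given a DNF formula $\delta$, an implicant $T$ of $\delta$ and an integer $b$, decide whether $T$ contains an implicant of size at most $b$.
We use this result only in the next proposition.

\begin{proposition}[Exact Complexity of Repair]\label{prop:sigma}
Deciding whether there is a repair of size at most $b$ is $\Sigma_2^p$-complete, even if each library constraint pins a single output.
\end{proposition}

\begin{proof}
\emph{Membership:} guess the repair and apply the coNP test of Theorem~\ref{thm:conp}.
\emph{Hardness:} write $\neg\delta$ as a CNF formula $\psi$ by De Morgan's laws, and take $\mathcal L=\{\pin(\{\ell\}):\ell\in T\}$.
By \eqref{eq:repair}, pinning the literals of $P\subseteq T$ repairs $C_\psi$ exactly when $P$ is an implicant of $\delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

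We proved the complexity classification of reasoning shortcuts from a single correspondence (Proposition~\ref{prop:main}): a shortcut is a cycle through the false literals of a model.
Under it, verification becomes unsatisfiability, shortcut counting becomes model counting, and repair becomes the addition of unit clauses (Theorems~\ref{thm:conp}--\ref{thm:repair}).

As in the original theorem, the library is part of the input.
If every single output may be pinned, two pins repair any cycle instance, so Proposition~\ref{prop:sigma} does not determine the complexity of that variant.

\end{document}
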